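\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\DH}{\mathcal D(\mathcal H)}
\newcommand{\Vs}{V^{(*)}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A determinant proof of convergence for the\\ quasi-Grassmannian gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhou showed that the flow $U'=-\cH U+U(U^\top\cH U)$ computes eigenspaces without orthonormal initial data. Here $\cH$ is given by a bounded symmetric form on $H_0^1(\Omega)$ satisfying G{\aa}rding's inequality, and $\Omega$ is bounded. We give a short, self-contained proof of their theorems. For $H_0^1$ data with $U_0^\top\cH U_0\leqslant0$, the unique solution is $\exp(-\cH t)U_0$ times the solution of a linear $N\times N$ differential equation. Up to a constant factor, its energy is the logarithmic derivative of one determinant, and this determinant is a sum of exponentials. If $U_0$ lies in the domain of $\cH$ and $U_0^\top\cH U_0<0$, it follows that the gradient decays exponentially and that the solution converges exponentially to an orthonormal equilibrium. If also $\lambda_N<\lambda_{N+1}$, the limit minimizes the energy exactly when the projection of $U_0$ onto the first $N$ eigenfunctions has full rank. The proof uses no Galerkin approximation, no Riccati equation, and no compactness argument for trajectories.
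\end{abstract}

\section{Introduction}

Many computations, notably those of electronic structure, call for an orthonormal basis of the eigenspace belonging to the $N$ smallest eigenvalues of an operator $\cH$. When $N$ is large, keeping the basis orthonormal is expensive. This has prompted the design of evolution equations that take care of the constraint by themselves.

The flows of Dai et al.\ \cite{DWZ} and Chu et al.\ \cite{CDWZ} keep orthonormal data orthonormal. Wang and Zhou \cite{WZ} dispensed with orthonormal data by studying the quasi-Grassmannian gradient flow
\begin{equation}\label{eq:flow}
\frac{\dd U}{\dd t}=-\cH U+U(U^\top\cH U),\qquad U(0)=U_0 .
\end{equation}
For suitable $U_0$ they proved well-posedness, a representation formula, and exponential convergence. They obtain existence from Galerkin approximation and the Aubin--Lions--Simon lemma, and the formula by passing to the limit in its known matrix version. For the decay of the gradient, they construct the limit of the operator $UU^\top$ from an extremal minor of the initial data. A second compactness argument then identifies the limit of the flow.

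In this paper, we derive all of these results from two identities:
\[
U(t)=\exp(-\cH t)U_0\,R(t),\qquad E(U(t))=-\frac14\frac{\dd}{\dd t}\log\det S(t).
\]
Here $E$ is the energy, $S(t)=I_N-U_0^\top U_0+U_0^\top\exp(-2\cH t)U_0$, and $R$ solves a linear matrix equation. Since $\det S$ is a sum of exponentials, the second derivative of its logarithm decays exponentially. Up to the orthogonality error, that derivative is four times the squared norm of the gradient. Thus the gradient is estimated before anything is known about the limit, and multiple eigenvalues need no attention.

Under the assumptions on $\cH$ in Section~\ref{sec:prelim}, we prove the following.
\begin{itemize}
\item For $H_0^1$ data with $U_0^\top\cH U_0\leqslant0$, Theorems~\ref{thm:wp} and~\ref{thm:rep} give well-posedness and the analytic representation. They contain Theorems~3.6 and~3.10 of \cite{WZ}.
\item For data in the domain of $\cH$ with $U_0^\top\cH U_0<0$, Theorems~\ref{thm:orth} and~\ref{thm:grad} give exponential decay of the orthogonality error and of the gradient. They contain Theorems~4.3 and~4.6 of \cite{WZ}. If also $U_0^\top U_0\leqslant I_N$, the energy is nonincreasing (Theorem~\ref{thm:diss}, which is Theorem~4.7 there).
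\item For data in the domain of $\cH$ with $U_0^\top\cH U_0<0$, and under the gap condition $\lambda_N<\lambda_{N+1}$, Theorem~\ref{thm:main} gives a necessary and sufficient condition for convergence to the minimizer, with exponential bounds. It contains the convergence theorem of \cite{WZ}, Theorem~4.9, together with Corollary~4.10. It does not require $U_0$ to be close to the minimizer, to have small energy, or to satisfy $U_0^\top U_0\leqslant I_N$.
\end{itemize}
No result of \cite{WZ}, and no result on the matrix version of the flow, is used in the proofs. We do not treat Corollary~4.12 of \cite{WZ}, a refinement of the rate under an additional hypothesis on the Hessian.

When $-\cH$ is a positive definite matrix, \eqref{eq:flow} is Oja's flow \cite{Oja}. In that case the representation formula, exponential convergence, and the rank condition for reaching the dominant eigenspace are due to Yan, Helmke and Moore \cite{YHM}; see \cite{CHY} for rates. Tsuzuki and Ohki \cite{TO} treat nonsymmetric matrices through the Riccati equation for $UU^\top$ and a rescaling of the linear flow at a spectral gap. Wang and Zhou \cite{WZinv} treat a variant driven by a bounded inverse operator, using the formula of \cite{WZ}, compactness, and a differential inequality for the gradient.

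Both of our devices have classical models. Writing a nonlinear flow as a linear flow times a matrix factor is standard for the QR and Toda flows \cite{DNT,Symes}. Reading the asymptotics from determinants that are sums of exponentials, now called tau functions, goes back to Moser's solution of the finite Toda lattice \cite{Moser}. For orthonormal data, $\det S$ is the squared norm of the exterior product of the columns of $\exp(-\cH t)U_0$, and exterior products are applied to Oja's stochastic algorithm in \cite{PRS}. Our contribution is to make these devices work directly for \eqref{eq:flow}, with an unbounded operator and non-orthonormal data.

Section~\ref{sec:prelim} fixes the setting and states two elementary lemmas. Section~\ref{sec:model} solves the equation, Section~\ref{sec:asym} determines its long-time behavior, and Section~\ref{sec:concl} concludes. The three lemmas of the paper are proved in the Appendix.

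\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and preliminary lemmas}

\subsubsection{Notation}
Let $\Omega\subset\mathbb R^d$ be a bounded domain. We regard $U=(u_1,\dots,u_N)\in(L^2(\Omega))^N$ as a matrix whose columns are functions, and write
\[
U^\top V=\big((u_i,v_j)\big)_{i,j},\qquad (U,V)=\tr(U^\top V),\qquad \|U\|^2=(U,U).
\]
The same notation is used for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$, and $\|\cdot\|_1$ is the $H^1$ norm. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm. Symmetric matrices are ordered as quadratic forms.

Let $\mathcal M^N=\{U\in(H_0^1(\Omega))^N:U^\top U=I_N\}$, let $\mathcal O^N$ be the orthogonal group, and put $[U]=\{UQ:Q\in\mathcal O^N\}$. We set $\dist([U],[V])=\min_{Q\in\mathcal O^N}\|UQ-V\|$, and define $\dist_1$ in the same way with $\|\cdot\|_1$.

\subsubsection{Preliminary lemmas}
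As in \cite{WZ}, let $\cH:H_0^1(\Omega)\to H^{-1}(\Omega)$ be linear, bounded and symmetric, and assume that
\[
\langle\cH u,u\rangle\geqslant c_1\|\nabla u\|^2-c_2\|u\|^2\qquad(u\in H_0^1(\Omega))
\]
for some $c_1>0$ and $c_2\geqslant0$. Let $\DH=\{u\in H_0^1(\Omega):\cH u\in L^2(\Omega)\}$, with norm $\|u\|_{\DH}=\|\cH u\|+\|u\|_1$.

We use the spectral theorem in the following standard form (see \cite[Chapter~VI]{Kato}). The operator $\cH$ with domain $\DH$ is self-adjoint, hence closed, and has compact resolvent. There is an orthonormal basis $\{v_j\}$ of $L^2(\Omega)$ with $\cH v_j=\lambda_jv_j$ and $\lambda_1\leqslant\lambda_2\leqslant\cdots\to\infty$. The spaces $H_0^1(\Omega)$ and $\DH$ consist of those $u\in L^2(\Omega)$ for which, respectively,
\begin{equation}\label{eq:norms}
\sum_j(1+|\lambda_j|)(u,v_j)^2\qquad\text{and}\qquad\sum_j(1+\lambda_j^2)(u,v_j)^2
\end{equation}
are finite, and these sums are equivalent to the squared norms. Moreover, $\langle\cH u,u\rangle=\sum_j\lambda_j(u,v_j)^2$ on $H_0^1(\Omega)$.

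\begin{lemma}\label{lem:linear}
Let $U_0\in(H_0^1(\Omega))^N$, let $y_j=v_j^\top U_0\in\mathbb R^{1\times N}$, and put
\[
W(t)=\exp(-\cH t)U_0=\sum_je^{-\lambda_jt}v_jy_j .
\]
Then $W'=-\cH W$ for $t>0$, and for every $T>0$,
\[
W\in C\big([0,\infty);(H_0^1(\Omega))^N\big)\cap C^1\big((0,\infty);\DH^N\big)\cap L^2\big(0,T;\DH^N\big).
\]
If $U_0\in\DH^N$, then also $W\in C([0,\infty);\DH^N)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

By an \emph{exponential sum} we mean a function $f(t)=\sum_ka_ke^{-\nu_kt}$ on $[0,\infty)$, with real $a_k$ and $\nu_k$, such that $\sum_k|a_k|<\infty$ and, for each $M$, only finitely many $k$ satisfy $\nu_k\leqslant M$. The coefficients may have either sign.

\begin{lemma}\label{lem:exp}
Finite sums and products of exponential sums are exponential sums. If $f$ is an exponential sum and $f>0$, then there are $C,\eta>0$ such that $|(\log f)''(t)|\leqslant Ce^{-\eta t}$ for $t\geqslant1$.
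\end{lemma}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

We also use two textbook facts on ordinary differential equations \cite{CL}. A linear system with locally integrable coefficients has a unique global, locally absolutely continuous solution for each initial value. A system whose right-hand side is continuous, and locally Lipschitz in the unknown, has at most one solution for each initial value.

\subsection{Eigenvalue problem}
Put $\Vs=(v_1,\dots,v_N)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. On $(H_0^1(\Omega))^N$, define the energy and the extended Grassmann gradient by
\[
E(U)=\tfrac12\tr(U^\top\cH U),\qquad \nabla_GE(U)=\cH U-U(U^\top\cH U).
\]
For $U\in\mathcal M^N$, the numbers $p_j=|v_j^\top U|^2$ lie in $[0,1]$ by Bessel's inequality, and their sum is $N$. Since $2E(U)=\sum_j\lambda_jp_j$,
\[
2\big(E(U)-E(\Vs)\big)=\sum_{j\leqslant N}(\lambda_N-\lambda_j)(1-p_j)+\sum_{j>N}(\lambda_j-\lambda_N)p_j .
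\]
Every term on the right is nonnegative, so $\Vs$ minimizes $E$ on $\mathcal M^N$; this is Ky Fan's principle \cite{Fan}. If $\lambda_N<\lambda_{N+1}$, equality forces $p_j=0$ for all $j>N$. In that case, therefore,
\begin{equation}\label{eq:fan}
U\in\mathcal M^N\ \text{ and }\ E(U)\leqslant E(\Vs)\quad\Longrightarrow\quad[U]=[\Vs].
\end{equation}

\section{The quasi-Grassmannian gradient flow model}\label{sec:model}

A \emph{weak solution} of \eqref{eq:flow} on $[0,T]$ is a function $U\in L^2(0,T;(H_0^1(\Omega))^N)$ with $U'\in L^2(0,T;(H^{-1}(\Omega))^N)$ such that $U(0)=U_0$ and $U'=-\nabla_GE(U)$ in $(H^{-1}(\Omega))^N$ for almost every $t$. The admissible sets of \cite{WZ} are
\[
\mathcal L_0=\{U\in(H_0^1(\Omega))^N:U^\top\cH U\leqslant0\},\qquad
\tilde{\mathcal L}_0=\{U\in\DH^N:U^\top\cH U<0\}.
\]

\subsection{Well-posedness}
Fix $U_0\in\mathcal L_0$ and write $A_0=U_0^\top\cH U_0$ and $G_0=U_0^\top U_0$. With $W$ and $y_j$ as in Lemma~\ref{lem:linear}, define
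\begin{equation}\label{eq:SB}
\begin{aligned}
S(t)&=I_N-G_0+W^\top W=I_N-G_0+\sum_je^{-2\lambda_jt}y_j^\top y_j,\\
B(t)&=W^\top\cH W=\sum_j\lambda_je^{-2\lambda_jt}y_j^\top y_j .
\end{aligned}
\end{equation}
By \eqref{eq:norms}, both series converge locally uniformly on $[0,\infty)$. Hence $B$ is continuous, $S'=-2B$, and $S(0)=I_N$. Let
\begin{equation}\label{eq:c0}
c_0=\min_{a\in\mathbb R^N,\ |a|=1}\ \frac{-a^\top A_0a}{\max\{1,\,a^\top G_0a\}} .
\end{equation}
Then $c_0\geqslant0$, and $c_0>0$ whenever $A_0<0$.

\begin{lemma}\label{lem:S}
If $U_0\in\mathcal L_0$, then $B(t)\leqslant-c_0S(t)$ and $S(t)\geqslant e^{2c_0t}I_N$ for all $t\geqslant0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:S}.
\end{proof}

In particular, $S(t)$ is invertible. Let $R\in C^1([0,\infty);\mathbb R^{N\times N})$ solve the linear equation
\begin{equation}\label{eq:R}
R'=S^{-1}BR,\qquad R(0)=I_N .
\end{equation}
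Since $(R^\top SR)'=R^\top(B-2B+B)R=0$, we have
\begin{equation}\label{eq:RSR}
R^\top SR=I_N,\qquad\text{or equivalently}\qquad RR^\top=S^{-1}.
\end{equation}

\begin{theorem}\label{thm:wp}
If $U_0\in\mathcal L_0$, then for every $T>0$ the function $U=WR$ is the unique weak solution of \eqref{eq:flow} on $[0,T]$. It satisfies
\[
U\in C\big([0,T];(H_0^1(\Omega))^N\big)\cap L^2\big(0,T;\DH^N\big),\qquad U'\in L^2\big(0,T;(L^2(\Omega))^N\big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:R} and \eqref{eq:RSR},
\begin{equation}\label{eq:cubic}
R'=R\,(R^\top BR),\qquad R(0)=I_N .
\end{equation}
For $U=WR$ we have $U^\top\cH U=R^\top BR$, and so $U'=-\cH WR+WR'=-\cH U+U(U^\top\cH U)$ for $t>0$. The regularity follows from that of $W$.

Now let $\tilde U$ be any weak solution. The matrix $\tilde A=\tilde U^\top\cH\tilde U$ is integrable on $(0,T)$, so we may define $\tilde R$ by $\tilde R'=\tilde R\tilde A$ and $\tilde R(0)=I_N$. Testing the equation with $v_j$ shows that the absolutely continuous row vector $z_j=v_j^\top\tilde U$ satisfies
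\[
z_j'=-\lambda_jz_j+z_j\tilde A,\qquad z_j(0)=y_j .
\]
This linear problem is also solved by $e^{-\lambda_jt}y_j\tilde R$. Hence $\tilde U=W\tilde R$ and $\tilde A=\tilde R^\top B\tilde R$. Thus $\tilde R$ solves \eqref{eq:cubic}, whose right-hand side is continuous in $t$ and polynomial in the unknown. Therefore $\tilde R=R$ and $\tilde U=U$.
\end{proof}

From now on, $U=WR$ denotes this solution.

\subsection{Analytic representation}

\begin{theorem}\label{thm:rep}
If $U_0\in\mathcal L_0$, then for every $t\geqslant0$ there is $Q(t)\in\mathcal O^N$ such that
\[
U(t)=\exp(-\cH t)U_0\big[I_N-U_0^\top U_0+U_0^\top\exp(-2\cH t)U_0\big]^{-1/2}Q(t).
\]
\end{theorem}
\begin{proof}
The matrix $Q=S^{1/2}R$ is orthogonal by \eqref{eq:RSR}, and $U=WS^{-1/2}Q$.
\end{proof}

\section{Asymptotic behavior}\label{sec:asym}

Throughout this section we abbreviate
\[
A=U^\top\cH U,\qquad D=I_N-U^\top U,\qquad F=\nabla_GE(U)=\cH U-UA,\qquad \tau=\det S .
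\]
Constants, including those implied by $O(\cdot)$, may depend on $\cH$ and $U_0$ but not on $t$.

\subsection{Asymptotic orthogonality}

\begin{theorem}\label{thm:orth}
If $U_0\in\mathcal L_0$, then for all $t\geqslant0$,
\[
U(t)^\top\cH U(t)\leqslant-c_0I_N,\qquad
\|I_N-U(t)^\top U(t)\|\leqslant\|I_N-U_0^\top U_0\|\,e^{-2c_0t}.
\]
In particular, $U(t)^\top U(t)\to I_N$ exponentially if $U_0\in\tilde{\mathcal L}_0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:S} and \eqref{eq:RSR}, $A=R^\top BR\leqslant-c_0R^\top SR=-c_0I_N$. Next,
\begin{equation}\label{eq:D}
D=R^\top(S-W^\top W)R=R^\top(I_N-G_0)R,
\end{equation}
and $\|R\|_{\rm op}^2=\|S^{-1}\|_{\rm op}\leqslant e^{-2c_0t}$.
\end{proof}

It follows that $\|U(t)\|$ is bounded. So is $\|A(t)\|$, because $\lambda_1U^\top U\leqslant A\leqslant0$.

\begin{remark}
For $U_0\in\tilde{\mathcal L}_0$, the constant used in \cite{WZ} is $\beta\min_{|a|=1}(-a^\top A_0a)/(a^\top G_0a)$, where $\beta=\min\{1,\lambda_{\min}(G_0)\}$. The constant \eqref{eq:c0} is at least as large, since $a^\top G_0a\geqslant\beta\max\{1,a^\top G_0a\}$ for $|a|=1$.
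\end{remark}

\subsection{Gradient behavior}
Let $U_0\in\tilde{\mathcal L}_0$. By Lemma~\ref{lem:linear}, $\cH U$ and $F$ are continuous from $[0,\infty)$ into $(L^2(\Omega))^N$. Since $U'=-F$,
\begin{equation}\label{eq:Aprime}
A'=-F^\top\cH U-(\cH U)^\top F .
\end{equation}
This holds for $t>0$, and at $t=0$ by continuity. Take half the trace and insert $\cH U=F+UA$ and $U^\top F=DA$. The result is the energy identity, which also appears in \cite{WZ}:
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}E(U)=-(\cH U,F)=-\|F\|^2-\tr(ADA).
\end{equation}
On the other hand, Jacobi's formula for the derivative of a determinant and \eqref{eq:RSR} give
\begin{equation}\label{eq:tau}
(\log\tau)'=\tr(S^{-1}S')=-2\tr(RR^\top B)=-2\tr A=-4E(U).
\end{equation}

\begin{theorem}\label{thm:grad}
If $U_0\in\tilde{\mathcal L}_0$, then there are $K,\gamma>0$ such that for all $t\geqslant0$,
\[
\|\nabla_GE(U(t))\|\leqslant Ke^{-\gamma t},\qquad\Big|\frac{\dd}{\dd t}E(U(t))\Big|\leqslant K^2e^{-2\gamma t}.
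\]
\end{theorem}
\begin{proof}
By \eqref{eq:SB}, each entry of $S$ is an exponential sum. Hence so is $\tau$, and $\tau\geqslant1$ by Lemma~\ref{lem:S}. Lemma~\ref{lem:exp} and \eqref{eq:tau} give an $\eta>0$ with
\[
\frac{\dd}{\dd t}E(U)=-\tfrac14(\log\tau)''=O(e^{-\eta t})\qquad(t\geqslant1).
\]
Since $A$ is bounded, Theorem~\ref{thm:orth} gives $\tr(ADA)=O(e^{-2c_0t})$, where $c_0>0$. By \eqref{eq:energy}, both estimates hold for $t\geqslant1$ with $\gamma=\min\{\eta/2,c_0\}$ and some $K$. Their left-hand sides are continuous on $[0,1]$, so they hold for all $t\geqslant0$ once $K$ is enlarged.
\end{proof}

\begin{corollary}\label{cor:limit}
Let $U_0\in\tilde{\mathcal L}_0$, and let $K,\gamma$ be as in Theorem~\ref{thm:grad}. There are $C>0$ and $U_\infty\in\mathcal M^N\cap\DH^N$ with $\nabla_GE(U_\infty)=0$ such that for all $t\geqslant0$,
\begin{gather*}
\|U(t)-U_\infty\|\leqslant\frac K\gamma e^{-\gamma t},\qquad\|U(t)-U_\infty\|_{\DH}\leqslant Ce^{-\gamma t},\\
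|E(U(t))-E(U_\infty)|\leqslant\frac{K^2}{2\gamma}e^{-2\gamma t}.
\end{gather*}
\end{corollary}
\begin{proof}
Integrating $U'=-F$ gives an $L^2$ limit $U_\infty$ and the first estimate. By Theorem~\ref{thm:orth}, $U_\infty^\top U_\infty=I_N$. Since $\cH U=F+UA$ is bounded, \eqref{eq:Aprime} gives $A'=O(e^{-\gamma t})$. Thus $A=A_\infty+O(e^{-\gamma t})$ for some matrix $A_\infty$, and
\[
\cH U=F+UA=U_\infty A_\infty+O(e^{-\gamma t})\qquad\text{in }(L^2(\Omega))^N .
\]
As $\cH$ is closed, $U_\infty\in\DH^N$ and $\cH U_\infty=U_\infty A_\infty$. This yields $\nabla_GE(U_\infty)=0$ and, by \eqref{eq:norms}, the second estimate. In particular $E(U(t))\to E(U_\infty)$. The third estimate follows by integrating the bound on $\frac{\dd}{\dd t}E(U)$ over $[t,\infty)$.
\end{proof}

\subsection{Energy behavior}

\begin{theorem}\label{thm:diss}
If $U_0\in\tilde{\mathcal L}_0$ and $U_0^\top U_0\leqslant I_N$, then for all $t\geqslant0$,
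\[
U(t)^\top U(t)\leqslant I_N,\qquad\frac{\dd}{\dd t}E(U(t))\leqslant-\|\nabla_GE(U(t))\|^2 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:D} we have $D\geqslant0$, so $\tr(ADA)\geqslant0$ in \eqref{eq:energy}.
\end{proof}

The determinant $\tau$ also decides whether the limit is the minimizer.

\begin{theorem}\label{thm:main}
Let $\lambda_N<\lambda_{N+1}$ and $U_0\in\tilde{\mathcal L}_0$. Then $[U_\infty]=[\Vs]$ if and only if
\begin{equation}\label{eq:rank}
\det\big((\Vs)^\top U_0\big)\neq0 .
\end{equation}
In that case, with $K,\gamma,C$ as in Corollary~\ref{cor:limit}, for all $t\geqslant0$,
\begin{gather*}
\dist([U(t)],[\Vs])\leqslant\frac K\gamma e^{-\gamma t},\qquad\dist_1([U(t)],[\Vs])\leqslant Ce^{-\gamma t},\\
|E(U(t))-E(\Vs)|\leqslant\frac{K^2}{2\gamma}e^{-2\gamma t}.
\end{gather*}
Condition \eqref{eq:rank} holds whenever $\dist_1([U_0],[\Vs])<1$.
\end{theorem}
\begin{proof}
Let $Y(t)=(\Vs)^\top U(t)=e^{-\Lambda t}Y(0)R(t)$. We have $\tr\Lambda=2E(\Vs)$, and $|\det R|=\tau^{-1/2}$ by \eqref{eq:RSR}. Integrating \eqref{eq:tau} from $\tau(0)=1$ therefore gives
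\[
|\det Y(t)|=|\det Y(0)|\,\exp\Big(2\int_0^t\big(E(U(s))-E(\Vs)\big)\,\dd s\Big).
\]
The left-hand side converges to $|\det((\Vs)^\top U_\infty)|$. If $\det Y(0)=0$, this limit is zero, so $[U_\infty]\neq[\Vs]$. If $\det Y(0)\neq0$, the integral is bounded above, so the limit $E(U_\infty)-E(\Vs)$ of the integrand cannot be positive. Then $[U_\infty]=[\Vs]$ by \eqref{eq:fan}, and the estimates are those of Corollary~\ref{cor:limit}.

For the last assertion we repeat the observation in \cite[Lemma~4.8]{WZ}. If $\|U_0Q-\Vs\|_1<1$ with $Q\in\mathcal O^N$, then $\|Y(0)Q-I_N\|\leqslant\|U_0Q-\Vs\|<1$, so $Y(0)$ is invertible.
\end{proof}

\begin{remark}
Theorem~4.9 and Corollary~4.10 of \cite{WZ} are proved there under the standing hypotheses $\lambda_N<\lambda_{N+1}$ and $\dist_1([U_0],[\Vs])\leqslant\delta_1<1$. They also assume $U_0\in\tilde{\mathcal L}_0$, $0<U_0^\top U_0\leqslant I_N$, and an upper bound on $E(U_0)$. They are therefore special cases of Theorem~\ref{thm:main}. The energy bound in that corollary has a further nonnegative term, which is not needed with our choice of $K$ and $\gamma$.
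\end{remark}

\section{Concluding remarks}\label{sec:concl}
The analysis of \eqref{eq:flow} reduces to that of the $N\times N$ matrix $S(t)$. The inequality $S'\geqslant2c_0S$ gives global existence on $\mathcal L_0$ and asymptotic orthogonality on $\tilde{\mathcal L}_0$. On the latter set, the leading term of $\det S$ gives the decay of the gradient and, under the spectral gap, identifies the data that lead to the minimizer. As in \cite[Theorem~4.6]{WZ}, the constants $K$ and $\gamma$ depend on $U_0$. The argument relies on the linearity of $\cH$, and we make no claim about nonlinear eigenvalue problems or time discretizations.

\appendix
\section{Detailed proofs}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}
All but finitely many $\lambda_j$ are positive, and for these,
\[
e^{-\lambda_jt}\leqslant1,\qquad\lambda_j^2e^{-\lambda_jt}\leqslant t^{-2},\qquad\int_0^\infty\lambda_j^2e^{-2\lambda_jt}\,\dd t=\frac{\lambda_j}2 .
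\]
Use the norms \eqref{eq:norms}. By the first bound, the series for $W$ converges locally uniformly on $[0,\infty)$ in $(H_0^1(\Omega))^N$, and in $\DH^N$ if $U_0\in\DH^N$. By the first two bounds, the series and its termwise derivative converge locally uniformly on $(0,\infty)$ in $\DH^N$. The third relation gives $W\in L^2(0,T;\DH^N)$, because $\sum_j|\lambda_j||y_j|^2<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
The claim for sums is clear. A product has absolutely summable coefficients and exponents $\nu_k+\tilde\nu_l$. Both families of exponents are bounded below, so only finitely many pairs $(k,l)$ satisfy $\nu_k+\tilde\nu_l\leqslant M$.

Let $f>0$. Merge the terms with equal exponents, discard those with zero coefficient, and factor out the term with the least exponent. This gives
\[
f=ae^{-\nu t}(1+g),\qquad g=\sum_kb_ke^{-\eta_kt},\qquad\sum_k|b_k|<\infty,\qquad\eta_k\geqslant\eta
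\]
for some $\eta>0$, where the sum may be empty. For $m=0,1,2$ and $t\geqslant1$,
\[
\eta_k^me^{-\eta_kt}\leqslant\eta_k^me^{-\eta_k}\,e^{-\eta(t-1)}\leqslant e^{-\eta(t-1)} .
\]
Hence we may differentiate termwise, and $g$, $g'$, $g''$ are $O(e^{-\eta t})$ on $[1,\infty)$. The continuous function $1+g$ has no zero and tends to $1$, so it is bounded away from zero there. Therefore
\[
(\log f)''=\frac{g''}{1+g}-\Big(\frac{g'}{1+g}\Big)^2=O(e^{-\eta t}). \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:S}}\label{app:S}
By \eqref{eq:c0}, $A_0+c_0I_N\leqslant0$ and $A_0+c_0G_0\leqslant0$. Whatever the sign of $\lambda_j+c_0$, we have
\[
(\lambda_j+c_0)e^{-2\lambda_jt}\leqslant(\lambda_j+c_0)e^{2c_0t}\qquad(t\geqslant0).
\]
Multiplying by $y_j^\top y_j\geqslant0$ and summing over $j$ gives
\[
B+c_0W^\top W\leqslant e^{2c_0t}(A_0+c_0G_0)\leqslant A_0+c_0G_0 .
\]
Adding $c_0(I_N-G_0)$ gives $B+c_0S\leqslant A_0+c_0I_N\leqslant0$. Thus $S'=-2B\geqslant2c_0S$, so $e^{-2c_0t}S(t)$ is nondecreasing. Its value at $t=0$ is $I_N$. \qed

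\end{document}
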